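# The Sample Complexity of Critic-Based Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial regularizers are trained to tell clean data from noisy data and are then used to solve inverse problems. Their training loss never evaluates a reconstruction, and existing theory describes its minimizers without saying whether they recover signals. We show that, for every data distribution, they need about as few measurements as the best stable recovery method. Suppose that some encoder and decoder, possibly nonlinear and designed with full knowledge of the distribution, recover most signals from $m_0$ measurements while amplifying noise by at most $\kappa$. Consider a reweighted adversarial loss over $1$-Lipschitz star body gauges, with Gaussian corruptions at several noise levels. Every approximate minimizer of this loss stably recovers most signals from $O(m_0\log 2\kappa)$ Gaussian measurements, up to an additive doubly logarithmic term. The unweighted loss has the same guarantee with an extra logarithmic factor. We show that this factor cannot be removed, and that convex regularizers cannot in general match the reweighted guarantee. Finally, for any $1$-Lipschitz gauge, optimal or not, the loss at a signal bounds the number of measurements needed to recover it, with sharp constant one.

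## 1 Introduction

A linear inverse problem asks for a signal $x\in\mathbb R^d$ given $m\ll d$ measurements $b=Ax+\nu$. Variational methods make up for the missing information with a regularizer $f$. Given a bound $|\nu|\le\eta$ on the noise, they solve
$$\min_{z\in\mathbb R^d} f(z)\quad\text{subject to}\quad |Az-b|\le\eta. \tag{1}$$
For hand-crafted choices such as the $\ell_1$ and nuclear norms, we know precisely how many random measurements make this succeed [1, 3].

Regularizers are now often learned. Lunz, Öktem and Schönlieb [14] train $f$ as a critic between a distribution $\mathcal D_r$ of clean signals and a distribution $\mathcal D_n$ of corrupted ones. They minimize
$$F(f)=\mathbb E_{\mathcal D_r}[f]-\lambda\,\mathbb E_{\mathcal D_n}[f] \tag{2}$$
over $1$-Lipschitz functions, with $\lambda=1$. Leong, O'Reilly and Soh [10] studied this loss, and its reweighted form with general $\lambda$, over gauges of star bodies. This class contains norms, nonconvex penalties and positively homogeneous neural networks. They computed the optimal body of unit volume when both distributions have densities satisfying a containment condition. They also asked whether learned regularizers are optimal in a meaningful sense, and left open their sample complexity and robustness to noise.

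There is reason to doubt that a small loss leads to recovery. The loss is an average over noisy points, whereas (1) searches a set of dimension at least $d-m$ for the lowest value of $f$. A single spurious valley can ruin the reconstruction, even if no training point is likely to come near it. We show that the Lipschitz constraint and star geometry together keep such valleys small enough for random measurements to miss them.

### 1.1 Our contributions

1. **The loss counts measurements.** From the adversarial loss at a signal we compute a number $k$, the *critic dimension*. For any $1$-Lipschitz gauge, slightly more than $k$ Gaussian measurements give stable recovery (Theorem 1).
2. **Approximate minimizers are universally near-optimal.** Our main result compares them with every stable encoder and decoder, for an arbitrary data distribution (Theorem 2). Training needs no knowledge of the competing method or of a model for the data.
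3. **Reweighting and nonconvexity are both needed.** We construct a distribution on which the reweighted critic needs $O(\log d)$ measurements, while a minimizer of the unweighted loss and every convex regularizer need $\Omega(d)$ (Theorem 3).

Sections 2, 3 and 4 present these results in order. Section 5 discusses limitations, and Appendix A contains complete proofs.

### 1.2 Related work

Lunz et al. [14] proved that the distance to a data manifold is an optimal critic if projection onto the manifold maps $\mathcal D_n$ exactly to $\mathcal D_r$. For convex and weakly convex critics, [16, 19] prove stability and convergence as the noise vanishes, but do not identify the limit with the true signal. The geometric line of work [10, 11, 12, 15] characterizes or computes minimizers of training objectives. Traonmilin, Gribonval and Vaiter [20] optimize recovery criteria over convex regularizers for a known model. To our knowledge, no earlier result bounds the number of measurements needed by an adversarially trained regularizer.

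We pass from Gaussian widths to recovery with Gordon's theorem [8], as in [3] and, for nonconvex penalties, [18]. Theorem 1 is in the spirit of the known link between denoising risk and phase transitions [7, 17]. Its proof uses an offset Gaussian process familiar from least squares [4].

The closest results to Theorem 2 concern decoders that are given the prior. Wu and Verdú [22] determine optimal stability thresholds for i.i.d. signals, and our benchmark adapts their notion of noise sensitivity. Jalal et al. [9] prove that posterior sampling is near-optimal for every prior, up to a factor logarithmic in the signal-to-noise ratio. Their benchmark involves one noise level, and their dependence on modeling error is better than ours. Our theorem concerns a learned variational regularizer, allows adversarial measurement noise, and avoids that factor. The step from a stable decoder to a covering bound follows ideas in [5, 9].

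### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm and $Z$ for a standard Gaussian vector in $\mathbb R^d$. The letters $C,c$ denote positive absolute constants that may change between lines. The matrix $A$ has independent $\mathcal N(0,1/m)$ entries and is drawn after training. Since (1) is equivariant under scaling for homogeneous $f$, we normalize signals to lie on $\mathbb S^{d-1}$. The program (1) does not use this normalization.

Let $\mathcal F$ be the class of nonnegative, positively homogeneous, $1$-Lipschitz functions on $\mathbb R^d$. Those vanishing only at the origin are the gauges $\|\cdot\|_K$ of the star bodies $K\in\mathcal S^d(1)$ of [10]. For $f\in\mathcal F$ and $0<\delta<1$, the function $(1-\delta)f+\delta|\cdot|$ is such a gauge, so the loss has the same infimum on both classes. An *$\varepsilon$-minimizer* is an $f\in\mathcal F$ with $F(f)\le\inf_{\mathcal F}F+\varepsilon$.

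Call $u$ a *descent vector* at $x$ if $f(x+u)\le f(x)$, and set
$$T_{r,R}(f,x)=\{u/|u|:\ f(x+u)\le f(x),\ r\le|u|\le R\},\qquad T_r=T_{r,\infty}.$$
The Gaussian width is $w(T)=\mathbb E\sup_{u\in T}\langle Z,u\rangle$, with $w(\emptyset)=0$. For $T\subseteq\mathbb S^{d-1}$ and $s>0$, Gordon's theorem states that
$$\sqrt m\,\inf_{u\in T}|Au|\ge\sqrt{m-1}-w(T)-s$$
with probability at least $1-e^{-s^2/2}$. If $\hat x$ solves (1), then $\hat x-x$ is a descent vector and $|A(\hat x-x)|\le2\eta$. So on this event, for all $|\nu|\le\eta$ at once,
$$|\hat x-x|\le\max\Big\{r,\ \frac{2\eta\sqrt m}{\sqrt{m-1}-w(T_r(f,x))-s}\Big\}, \tag{3}$$
provided that the denominator is positive.

## 2 The Adversarial Loss as a Measurement Count

Adding noise $\sigma Z$ to a signal raises a $1$-Lipschitz function by at most $\sigma\sqrt d$ on average. For the distance to a $k$-dimensional subspace through the signal, the increase is about $\sigma\sqrt{d-k}$. This suggests reading a dimension off the loss.

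**Definition 1.** The *critic dimension* of $f$ at $x$ and noise level $\sigma$ is
$$k_\sigma(f,x)=d-\Big(\frac{\mathbb Ef(x+\sigma Z)-f(x)}{\sigma}\Big)_+^2 .$$

**Theorem 1.** *Let $f\in\mathcal F$, $|x|=1$, $k>0$ and $r,\delta\in(0,1]$. Put $R_j=(1+\delta)^jr$, and let $n$ be the first index with $R_n\ge1+1/\delta$. If $k_\sigma(f,x)\le k$ for $\sigma=R_0/\sqrt k,\dots,R_n/\sqrt k$, then*
$$w(T_r(f,x))\le(1+\delta)(\sqrt k+2)+\sqrt{2\log(n+1)} .$$

By (3), recovery to accuracy $r$ is stable once $m$ slightly exceeds $k$.

*Proof Sketch.* The increase $f(x+\sigma Z)-f(x)$ is at most the distance from $\sigma Z$ to the set of descent vectors. A large increase therefore keeps all descent vectors far from $\sigma Z$. This bounds their correlation with $Z$ at lengths near $\sigma\sqrt k$. Star-shapedness handles all lengths above $R_n$. See Appendix A.2. ∎

**Remark 1 (Sharpness).** Let $f$ be the distance to a closed convex cone containing $x$, and let $\mathcal T$ be its tangent cone at $x$. Then $\sup_\sigma k_\sigma(f,x)=d-(\mathbb E\operatorname{dist}(Z,\mathcal T))^2$. This is within $1$ of the statistical dimension of $\mathcal T$, which locates the phase transition [1]. In particular, subspaces show that the constant in front of $k$ cannot be below one.

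**Remark 2 (A certificate for trained networks).** The hypothesis can be checked by averaging evaluations of $f$. If $F_\sigma$ is the loss (2) with $\lambda=1$ and $\mathcal D_n=\mathcal D_r*\mathcal N(0,\sigma^2I)$, Jensen's inequality gives
$$\mathbb E_{\mathcal D_r}[k_\sigma(f,x)]\le d-\big(-F_\sigma(f)/\sigma\big)_+^2 .$$
For convex $f$, the quantity $k_\sigma$ is nonincreasing in $\sigma$, so only the smallest noise level needs checking.

## 3 Universal Optimality of Adversarial Star Body Regularization

Theorem 1 evaluates a given critic. We now ask how good the critics produced by training must be.

### 3.1 The benchmark and the training distribution

**Definition 2.** Let $\kappa\ge1$. The distribution $\mathcal D_r$ is *$(m_0,\kappa,\rho,p)$-recoverable* if for every positive $s\ge\rho$ there are a random encoder $\Phi:\operatorname{supp}\mathcal D_r\to\mathbb R^{m_0}$ and a decoder $\Delta$ such that
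$$\mathbb E|\Phi(x)-\Phi(x')|^2\le|x-x'|^2\ \text{ for all }x,x',\qquad \mathbb P\Big(\big|\Delta\big(\Phi(X)+\tfrac s\kappa\xi\big)-X\big|>s\Big)\le p .$$
Here $X\sim\mathcal D_r$, $\xi\sim\mathcal N(0,I/m_0)$ and $\Phi$ are independent. The decoder may depend on $\Phi$, $s$ and $\mathcal D_r$.

Thus $\kappa$ is the noise amplification, $\rho$ is the modeling error, and $p$ is the failure probability. The first condition only fixes the scale of the encoder. It allows Gaussian matrices, optimized linear designs and Lipschitz neural encoders, each paired with its best decoder.

Training uses a target dimension $k\in[1,d]$, a target accuracy $r=2^{-J}$ with $J\ge1$ an integer, and a tolerance $\beta\in(0,1/2)$. For $0\le j\le J$, let $\sigma_j=2^{-j}/\sqrt k$ and $Y_j=X+\sigma_jZ$. We consider
$$F(f)=\mathbb Ef(X)-\sum_{j=0}^J\lambda_j\,\mathbb Ef(Y_j),\qquad\lambda_1=\dots=\lambda_J=\beta/J. \tag{4}$$
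This is (2) with $\lambda=\lambda_0+\beta$ and with $\mathcal D_n$ a mixture of Gaussian corruptions. The choice $\lambda_0=1-\beta$ gives the original *unweighted* loss. The choice $\lambda_0=\beta$ gives a *reweighted* loss as in [10, Remark 5]. We also set
$$t=r\sqrt{k/d},\qquad L=\lceil\log_2(32/t)\rceil=O(\log(d/r)).$$

### 3.2 Recovery by approximate minimizers

**Theorem 2.** *There are absolute constants $C_0,C_1\ge 1$ with the following property. Let $\mathcal D_r$ be any $(m_0,\kappa,t/32,\beta^2/L^2)$-recoverable distribution on $\mathbb S^{d-1}$. Let $f$ be any $\varepsilon$-minimizer of (4) with $\varepsilon\le\beta^2t/L$. Assume that either*

*(a) $\lambda_0=\beta$ and $k\ge C_0\big(m_0\log2\kappa+\log(L/\beta)\big)$, or*

*(b) $\lambda_0=1-\beta$ and $k\ge C_0\big(L\,m_0\log2\kappa+\log(1/\beta)\big)$.*

*Then $w(T_r(f,x))^2\le C_1k$ for all $x$ outside a set of $\mathcal D_r$-measure at most $C_1\beta$. For each such $x$ and each $m\ge64C_1k$, with probability at least $1-e^{-m/32}$, every solution of (1) satisfies*
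$$|\hat x-x|\le\max\{r,4\eta\}\qquad\text{simultaneously for all }\eta\text{ and all }|\nu|\le\eta .$$

*Proof Sketch.* By Fano's inequality, most of $\mathcal D_r$ lies on a set $G$ with small covering numbers at every scale above $t$. We then test $f$ against two perturbations within $\mathcal F$.

The first raises $f$ away from $G$. It shows that, at most noisy points, $f$ is nearly as large as the distance to the cone over $G$. This controls the descent vectors at signals where $f$ is nearly zero.

The second lowers $f$ at chosen signals. In case (a), it shows that $f$ is nearly zero at most signals. In case (b), $f$ can stay positive at a signal only if lowering it there would also lower it on a set of noisy points of probability at least $e^{-3k}$. Each such point gives a ball that nearly touches the sublevel set from outside. Gaussian concentration turns these balls into a width bound. See Appendix A.3. ∎

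**Remark 3 (Adaptivity).** Given a measurement budget $m$, one can train with $k=m/(64C_1)$. Neither $m_0$ nor $\kappa$ is needed. The distribution need not have a density or a low-dimensional support, and a small fraction of it may be arbitrary.

**Remark 4 (The factor $\log2\kappa$).** No method with bounded noise amplification can avoid this factor. For large $\kappa$, take $\lfloor\kappa^{m_0/2}\rfloor$ equally likely orthonormal signals. Encoding them by a $\frac1{2\sqrt\kappa}$-separated subset of the ball of radius $1/2$ in $\mathbb R^{m_0}$ achieves amplification $\kappa$. By Fano's inequality, bounded amplification requires $cm_0\log\kappa$ measurements.

**Remark 5 (Other forward models).** The width bound does not involve $A$. The same regularizer therefore works, with different constants, for matrices with independent isotropic sub-Gaussian rows [13].

### 3.3 Examples

**Example 1 (Classical models).** Suppose that, with probability $1-p/2$, a Gaussian matrix with $m_0\ge C\log(2/p)$ rows shrinks no distance in $\operatorname{supp}\mathcal D_r$ by more than a factor of two. Least squares over the support shows that $\mathcal D_r$ is $(m_0,8,0,p)$-recoverable. Up to the additive term $\log(L/\beta)$, Theorem 2(a) then gives $O(n\log(2d/n))$ measurements for signals that are $n$-sparse in an unknown orthonormal basis. It gives $O(n(d_1+d_2))$ measurements for $d_1\times d_2$ matrices of rank $n$. The same training procedure attains both rates.

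## 4 The Role of Reweighting and Nonconvexity

The two cases of Theorem 2 differ by a factor $L$. The next result shows that this gap is real, and that convexity has a similar cost.

**Theorem 3.** *Fix $\beta\le1/20$ and let $J=3d$, so that $r=8^{-d}$. For each large $d$ there is a distribution on $\mathbb S^{d-1}$ with the following properties.*

*(i) Theorem 2(a) applies with $k=O(\log d)$.*

*(ii) For every $k\in[1,d]$, the unweighted loss has a minimizer $f\in\mathcal F$ that fails on half of the signals $x$ when $m\le cd$. With probability $1-o(1)$, some $z$ with $Az=Ax$ has a smaller value of $f$ than every point within distance $r$ of $x$.*

*(iii) Every convex $\mathcal R:\mathbb R^d\to\mathbb R$ fails on at least a third of the signals $x$ when $m\le cd$. With probability $1-o(1)$, some $z$ with $Az=Ax$ and $|z-x|>r$ has $\mathcal R(z)\le\mathcal R(x)$.*

Here $L$ is of order $d$, so the factor $L$ in Theorem 2(b) cannot be replaced by a smaller power of $L$. The signals in this example come in close pairs, and noise is attracted to one member of each pair. The unweighted loss restores the balance by assigning that member a higher value, which makes (1) move away from it. Reweighting lets the critic vanish on both.

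Theorem 2 also turns a modeling error $\rho=t/32$ into a reconstruction error of order $\rho\sqrt{d/k}$. This is unavoidable for approximate minimizers.

**Proposition 1.** *Let $\lambda_0=\beta\le1/20$, $\rho=t/32$ and $C\log(d/\beta r)\le k\le m\le cd$. There are a $(1,1,\rho,0)$-recoverable distribution and a $(\beta^2t/L)$-minimizer with the following property. For each signal, with probability at least $1-e^{-cm}$, the program (1) with $\nu=0$ and $\eta=2\rho$ has a solution with error at least $c\rho\sqrt{d/m}$.*

Both results are proved in Appendix A.4.

## 5 Discussion

We have given an operational answer to the question of [10]. With suitable weights and noise levels, approximately optimal star body critics match every stable recovery method in the number of measurements, up to the factors in Theorem 2(a). The value of the loss also certifies any particular critic.

**Limitations and future work.** Our results concern the population loss, and we do not bound the number of training signals or the network size needed to reach accuracy $\varepsilon$. The error bounds hold for any feasible point with $f(\hat x)\le f(x)$, but we do not show that such a point can be found efficiently. The constants in Theorem 2 are not optimized. It would be valuable to treat a fixed forward operator, such as the Radon transform, and to find a critic-based loss that avoids the factor $\sqrt{d/m}$ in Proposition 1.

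## Appendix A: Proofs

### A.1 Preliminaries on Gaussian width and star geometry

A centered $1$-Lipschitz function of $Z$ is sub-Gaussian with variance factor $1$ [2]. For subsets of the sphere and $a\ge0$, this gives
$$w\Big(\bigcup_{i\le n}T^{(i)}\Big)\le\max_iw(T^{(i)})+\sqrt{2\log n}, \tag{5}$$
$$\mathbb P\Big(\sup_{u\in T}\langle Z,u\rangle\le a\Big)\ge p\quad\Longrightarrow\quad w(T)\le a+\sqrt{2\log(1/p)}. \tag{6}$$
We also use the following fact for nonnegative numbers:
$$a_1\ge a_2-a_3\quad\Longrightarrow\quad a_1^2\ge a_2^2-2a_2a_3. \tag{7}$$

**Lemma 1.** *If $f\in\mathcal F$, $|x|=1$ and $R>1$, then $w(T_R)\le\frac R{R-1}\big(w(T_{R,R})+2\big)$.*

*Proof.* Let $u$ be a descent vector with $|u|\ge R$. By continuity, there is $s\in(0,1]$ such that $u'=s(x+u)-x$ has length $R$. Since $f$ is nonnegative and homogeneous, $u'$ is a descent vector. The vector $su=u'+(1-s)x$ has length at least $R-1$, so
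$$\frac{\langle Z,u\rangle}{|u|}\le\frac{\langle Z,u'\rangle_++|\langle Z,x\rangle|}{R-1}.$$
Take suprema and expectations, using $\mathbb E(\sup_{v\in T}\langle Z,v\rangle)_+\le w(T)+1$. ∎

Every $f\in\mathcal F$ satisfies $0\le f(y)\le|y|$. We can thus write $f(y)=|y|\sin\phi(y)$, where $\phi(y)\in[0,\pi/2]$ depends only on the direction of $y$. We call $\phi$ the *angle* of $f$.

**Lemma 2.** *A function $\phi:\mathbb S^{d-1}\to[0,\pi/2]$ is the angle of a member of $\mathcal F$ if and only if it is $1$-Lipschitz for the geodesic distance.*

*Proof.* Wherever $\phi$ is differentiable,
$$|\nabla f|^2=\sin^2\phi+\cos^2\phi\,|\nabla_{\mathbb S}\phi|^2 .$$
If $\phi$ is $1$-Lipschitz, then $f$ is Lipschitz with $|\nabla f|\le1$ almost everywhere. Conversely, let $f\in\mathcal F$ and $a<\pi/2$. On the sphere, $\min(\phi,a)=\arcsin\min(f,\sin a)$ is Lipschitz, and the identity bounds its gradient by $1$ almost everywhere. Let $a\to\pi/2$. ∎

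### A.2 Proofs for Section 2

*Proof of Theorem 1.* For every descent vector $u$,
$$f(x+\sigma Z)-f(x)\le f(x+\sigma Z)-f(x+u)\le|\sigma Z-u|.$$
Let $Q=\sup_u\big(2\langle Z,u\rangle/\sigma-|u|^2/\sigma^2\big)\ge0$, where $u$ ranges over the descent vectors. Then $\inf_u|Z-u/\sigma|^2=|Z|^2-Q$. Jensen's inequality gives $d-k_\sigma\le d-\mathbb EQ$, that is, $\mathbb EQ\le k_\sigma$.

A descent vector of length $a\sigma$ satisfies $\langle Z,u\rangle/|u|\le Q/(2a)+a/2$. Taking $\sigma=R_j/\sqrt k$ gives
$$w(T_{R_j,R_{j+1}})\le(1+\delta/2)\sqrt k\quad(j<n),\qquad w(T_{R_n,R_n})\le\sqrt k .$$
By Lemma 1, $w(T_{R_n})\le(1+\delta)(\sqrt k+2)$. The result follows from (5). ∎

### A.3 Proofs for Section 3

For a nonempty Borel set $G\subseteq\mathbb S^{d-1}$, define
$$h(y)=\sup_{z\in G}\langle y,z\rangle_+,\qquad f_G(y)=\operatorname{dist}(y,\mathbb R_+G)=\sqrt{|y|^2-h(y)^2}.$$
Then $f_G\in\mathcal F$, and its angle $\psi$ satisfies $|y|\cos\psi(y)=h(y)$.

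Given $f\in\mathcal F$ and $z\in G$ with $f(z)\ge t$, define
$$g_z(y)=\min_{s\ge0}\big\{s(f(z)-t)+|y-sz|\big\},\qquad V_z=\{y:g_z(y)<f(y)\}. \tag{8}$$
The function $g_z$ belongs to $\mathcal F$. Both terms in (8) are nondecreasing for $s\ge\langle y,z\rangle_+$, so the minimum is attained at some $s_y\in[0,\langle y,z\rangle_+]$.

**Lemma 3 (Two comparisons).** *Let $f$ be an $\varepsilon$-minimizer of (4) with angle $\phi$. The following hold for any such $G$ and any $t\in(0,1]$.*

*(i) With $\mathcal B=\{\phi\le\psi-t\}$,*
$$\sum_j\lambda_j\,\mathbb E[h(Y_j);\,Y_j\in\mathcal B]\le\mathcal D_r(G^c)+\varepsilon/t .$$

*(ii) For every $S\subseteq G\cap\{f\ge t\}$,*
$$\mathcal D_r\{x:\operatorname{dist}(x,S)\le t/4\}\le2\sum_j\lambda_j\,\mathbb E\Big[h(Y_j);\,Y_j\in\bigcup_{z\in S}V_z\Big]+2\varepsilon/t .$$

*Proof.* (i) By Lemma 2, $\max\{\phi,\min(\phi+t,\psi)\}$ is the angle of some $f^+\in\mathcal F$ with $f^+\ge f$. We have $f^+=f$ on $G$ and $f^+\le f+t$ on the sphere. For $y\in\mathcal B$,
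$$f^+(y)-f(y)=|y|\big(\sin(\phi+t)-\sin\phi\big)\ge t|y|\cos\psi=t\,h(y).$$
The claim follows from $F(f^+)\ge F(f)-\varepsilon$.

(ii) Let $f^-=\min\{f,\inf_{z\in S}g_z\}\in\mathcal F$. Homogeneity and the Lipschitz property give
$$f(y)\le s_yf(z)+|y-s_yz|=g_z(y)+ts_y\le g_z(y)+t\,h(y).$$
So $0\le f-f^-\le t\,h$, and $f^-=f$ outside $\bigcup_{z\in S}V_z$. Taking $s=1$ in (8) gives $g_z(x)\le f(x)-t+2|x-z|$. Hence $f-f^-\ge t/2$ within distance $t/4$ of $S$. The claim follows from $F(f^-)\ge F(f)-\varepsilon$. ∎

**Lemma 4 (A set carrying most of the data).** *Under the hypotheses of Theorem 2, put $k_0=9m_0\log2\kappa$. There is a Borel set $G\subseteq\mathbb S^{d-1}$ such that:*

*(i) $\mathcal D_r(G^c)\le2\beta^2/L$;*

*(ii) $G$ has a $t/4$-net $\Sigma\subseteq G$ with $\log|\Sigma|\le Lk_0$;*

*(iii) $\mathbb E\,h(Y_j)^2\le C$ for all $j$;*

*(iv) for each $x\in G$ and each $j$, with probability at least $3/4$, the point $y=x+\sigma_jZ$ satisfies*
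$$|Z|\le2\sqrt d,\qquad\tfrac12\le h(y)\le C,\qquad f_G(y)^2\ge\sigma_j^2|Z|^2-C4^{-j}. \tag{9}$$

*Proof.* There are at most $L$ powers of two $s$ in $[t/32,1/4]$. For each, let $G_s$ be the set of signals on which the scheme of Definition 2 with accuracy $s$ succeeds with probability at least $1/2$. Markov's inequality gives $\mathcal D_r(G_s^c)\le2\beta^2/L^2$. Thus $G=\bigcap_sG_s$ satisfies (i).

Suppose that $x_1,\dots,x_N\in G$ have pairwise distances in $(2s,8s]$. The decoder identifies a uniformly chosen one of them with probability at least $1/2$. By the capacity bound for the Gaussian channel [6] and Jensen's inequality, the mutual information between the index and the observation, given $\Phi$, is at most
$$\frac{m_0}2\,\mathbb E\log\Big(1+\frac{\kappa^2}{s^2N}\sum_i|\Phi(x_i)-\Phi(x_1)|^2\Big)\le\frac{m_0}2\log(1+64\kappa^2).$$
Fano's inequality gives $\log N\le m_0\log(1+64\kappa^2)+2\log2\le k_0$. By taking a maximal separated family, we can split any subset of $G$ of diameter at most $8s$ into at most $e^{k_0}$ pieces of diameter at most $4s$. Iterating from $s=1/4$ ends with pieces of diameter at most $t/4$. This proves (ii).

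Fix $x\in G$ and a power of two $D\ge r$, and let
$$W_D=\sup\{\langle Z,z-x\rangle:z\in G,\ |z-x|\le D\}.$$
After $i$ splittings, this index set has at most $e^{ik_0}$ pieces of diameter at most $2^{1-i}D$. Chain along representatives of these nested pieces, and bound the last increment by $t|Z|/4$. Since $k_0\le k$ and $t\sqrt d=r\sqrt k$,
$$\mathbb EW_D\le\sum_{i\ge1}2^{2-i}D\sqrt{2ik_0}+\tfrac t4\sqrt d\le CD\sqrt k. \tag{10}$$
With $D=2$, this gives $\mathbb Eh(Z)\le C\sqrt k$, and hence $\mathbb Eh(Z)^2\le Ck$. Now (iii) follows from $h(Y_j)\le1+h(Z)/\sqrt k$.

For (iv), put $D_i=2^{i-j}$ for $i\ge0$. By (10), concentration and a union bound, with probability at least $0.99$ we have $W_{D_i}\le C(1+i)D_i\sqrt k$ for all $i$. Given $z\in G$, take the least $i$ with $|z-x|\le D_i$. Since $x$ and $z$ are unit vectors,
$$\langle y,z-x\rangle=\sigma_j\langle Z,z-x\rangle-\tfrac12|z-x|^2\le4^{-j}\big(C(1+i)2^i-\tfrac184^i\mathbf 1_{i\ge1}\big)\le C4^{-j}.$$
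If $C_0$ is large, then with probability at least $0.9$ we also have $|Z|\le2\sqrt d$ and $|\langle Z,x\rangle|\le\sqrt k/2$. In that case $\langle y,x\rangle\in[1/2,3/2]$ and $\langle y,x\rangle\le h(y)\le\langle y,x\rangle+C4^{-j}$. Consequently,
$$f_G(y)^2\ge|y|^2-\langle y,x\rangle^2-C4^{-j}=\sigma_j^2\big(|Z|^2-\langle Z,x\rangle^2\big)-C4^{-j}.$$
This gives (9), because $\sigma_j^2\langle Z,x\rangle^2\le4^{-j}$. ∎

*Proof of Theorem 2.* Take $G$ from Lemma 4. We show that $w(T_{r,2}(f,x))\le C\sqrt k$ outside a set of measure $C\beta$. Lemma 1 and (5) then give the same bound for $T_r$. The recovery statement follows from (3) with $s=\sqrt m/4$.

**Step 1: signals where $f$ is small.** Call $x\in G$ *exceptional* if, for some $j$, with probability at least $1/2$ the point $x+\sigma_jZ$ both satisfies (9) and lies in $\mathcal B$. All weights are at least $\beta/L$. So, conditionally on an exceptional signal, the sum in Lemma 3(i) is at least $\beta/(4L)$. Its total is at most $3\beta^2/L$. Exceptional signals therefore have measure at most $12\beta$.

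Let $x\in G$ be non-exceptional with $f(x)\le2t$, and fix $j$. With probability at least $1/4$, the point $y=x+\sigma_jZ$ satisfies (9) and $\phi(y)>\psi(y)-t$. On this event $t|y|\le3$, and Taylor's theorem gives
$$f(y)\ge|y|\sin(\psi-t)\ge f_G(y)-t\,h(y)-\tfrac12t^2|y|\ge f_G(y)-Ct .$$
Every descent vector $u$ then satisfies
$$|\sigma_jZ-u|\ge f(y)-f(x)\ge f_G(y)-Ct .$$
Moreover, $t\,f_G(y)\le t\sigma_j|Z|\le2r2^{-j}\le2\cdot4^{-j}$. Squaring by (7) and using (9), we obtain
$$2\sigma_j\langle Z,u\rangle\le|u|^2+C4^{-j}.$$
Thus $\langle Z,u\rangle/|u|\le C\sqrt k$ for all descent vectors with $2^{-j}\le|u|\le2^{1-j}$. By (6), the set of their directions has width at most $C\sqrt k$. Since $\log(J+1)\le k$, (5) gives $w(T_{r,2})\le C\sqrt k$.

**Step 2: the reweighted loss.** In case (a) the weights sum to $2\beta$. Lemma 3(ii) with $S=G\cap\{f\ge t\}$, together with Lemma 4(iii), gives $\mathcal D_r(S)\le C\beta$. So Step 1 covers all signals outside a set of measure $C\beta$.

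**Step 3: the unweighted loss.** In case (b) we have $|\Sigma|\le e^k$. Let
$$S=\{z\in\Sigma:\ f(z)\ge t,\ \mathbb P(Y_0\in V_z)\le e^{-3k}\}.$$
In Lemma 3(ii), the term $j=0$ is at most $Ce^{-k}\le C\beta$, by a union bound and the Cauchy–Schwarz inequality. The other terms sum to at most $C\beta$. So the signals within distance $t/4$ of $S$ have measure at most $C\beta$.

Let $x\in G$ be any other non-exceptional signal, and choose $z\in\Sigma$ with $|x-z|\le t/4$. If $f(z)<t$, then $f(x)\le2t$ and Step 1 applies. Otherwise $\mathbb P(Y_0\in V_z)>e^{-3k}$. Each of the events $\langle Z,z\rangle>3\sqrt k$ and $|Z|>4\sqrt d$ has probability at most $e^{-9k/2}$. Hence, with probability at least $e^{-3k}/2$, neither occurs and $y=Y_0=X+Z/\sqrt k$ lies in $V_z$.

On this event, put $s=s_y$ and $v=y-sz$. We have $s\le\langle y,z\rangle_+\le4$. Also $s>0$, since $g_z(y)<f(y)\le|y|$. For any descent vector $u$ at $x$, homogeneity gives $f(s(x+u))\le s(f(z)+t/4)$. Therefore
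$$|v-su|+\tfrac14st\ge|y-s(x+u)|\ge g_z(y)-s\big(f(z)+\tfrac t4\big)=|v|-\tfrac54st .$$
Applying (7) and dividing by $s$ gives
$$2\langle v,u\rangle\le s|u|^2+3t|v| .$$
Now $|v-Z/\sqrt k|\le5$, so $|v|\le9\sqrt{d/k}$ and $t|v|\le9r$. It follows that $\langle Z,u\rangle/|u|\le23\sqrt k$ for all descent vectors with $r\le|u|\le2$. This holds with probability at least $e^{-3k}/2$, so (6) gives $w(T_{r,2})\le C\sqrt k$. ∎

### A.4 Proofs for Section 4

The class $\mathcal F$ is convex, and it is compact under uniform convergence on the sphere. The loss is linear and continuous. It therefore has a minimizer in $\mathcal F$. By averaging, we may take this minimizer to be invariant under any compact group of orthogonal maps that preserves $\mathcal D_r$.

*Proof of Theorem 3.* Let $q$ be the unit vector with positive coordinates $q_i\propto4^{-i}$, so that $\|q\|_1\le4/3$. Let $v$ be the normalized projection of $(1,\dots,1)$ onto $q^\perp$. Put $\tau=5^{-d}$ and $q'=q\cos\tau+v\sin\tau$. For large $d$, all coordinates of $q$ and $q'$ are at least $4^{-d}$. Let
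$$O=\{\omega\circ q\},\qquad O'=\{\omega\circ q'\},$$
where $\omega$ ranges over $\{\pm1\}^d$ and $\circ$ is the coordinatewise product. Take $\mathcal D_r$ uniform on $O\cup O'$.

(i) Encode $\omega\circ q$ by $c\langle\omega,q\rangle$ and $\omega\circ q'$ by $c(\langle\omega,q\rangle+\tau)$. If the signs of two signals first differ at coordinate $i$, then both the signals and their codes are at distance of order $4^{-i}$. For distinct signals with the same signs, both distances are of order $\tau$. So the encoder is bi-Lipschitz with absolute constants. Nearest-neighbor decoding shows that $\mathcal D_r$ is $(1,d,0,2e^{-cd^2})$-recoverable. Since $L=O(d)$, Theorem 2(a) applies with $k=O(\log d)$.

(ii) Let $\psi,\psi'\le\pi/2$ be the angular distances to $O$ and $O'$. Write $\bar y$ for the vector of absolute values of $y$. Then
$$h(y):=|y|\cos\psi(y)=\langle\bar y,q\rangle,\qquad|y|\cos\psi'(y)=\langle\bar y,q'\rangle .$$
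We have $\mathbb Eh(Y_j)^2\le9$. By convexity, $\mathbb Eh(Y_0)\ge\mathbb Eh(X)\ge\cos\tau$.

The event $\mathcal E=\{\|Z\|_1\ge0.7d,\ |Z|\le2\sqrt d\}$ has probability $1-o(1)$. On it, for large $d$, the point $y=Y_0$ satisfies $|y|\le3\sqrt{d/k}$ and
$$\langle\bar y,v\rangle\ge\frac{\|y\|_1-\frac43|y|}{\sqrt d}\ge0.6\sqrt{d/k}\ge|y|/5 .$$
Hence on $\mathcal E$,
$$\psi(Y_0)-\psi'(Y_0)\ge\tfrac15\sin\tau-\tau^2\ge\tau/6. \tag{11}$$

Take a sign-invariant minimizer, with angles $\alpha$ on $O$ and $\alpha'$ on $O'$. By Lemma 2, $|\alpha-\alpha'|\le\tau$, and the angle of the minimizer is at most
$$\phi_{\alpha,\alpha'}=\min\{\pi/2,\ \alpha+\psi,\ \alpha'+\psi'\},$$
with equality on the data. So the function $f$ with angle $\phi_{\alpha,\alpha'}$ is also a minimizer. We claim that $\alpha'-\alpha\ge\tau/7$. Suppose not.

If $\alpha>0$, lower it by $\delta=\min(\alpha,\tau/42)$, and put $I=\sin\alpha-\sin(\alpha-\delta)>0$. The data term falls by at least $I/2$. Since $\cos(a+\psi)\le\cos a\cos\psi$ for $a\in[0,\pi/2]$, each value $f(y)$ falls by at most $Ih(y)$. By (11), $f(Y_0)$ is unchanged on $\mathcal E$. The loss thus changes by at most $I(-\frac12+3\beta+o(1))<0$, a contradiction.

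If $\alpha=0$, raise $\alpha'$ by $\delta=\tau/42$. The data term rises by at most $\delta/2$. On $\mathcal E$, (11) shows that the angle at $Y_0$ rises by $\delta$ and stays at most $\psi$. So $f(Y_0)$ rises by at least $\delta h(Y_0)$ there. The loss changes by at most $\delta(\frac12-(1-\beta)+o(1))<0$, again a contradiction. This proves the claim.

Now let $x=\omega\circ q'$ and $x_1=(1-\tau)\,\omega\circ q$. Then $|x-x_1|\le2\tau$ and
$$f(x)-f(x_1)=\sin\alpha'-\sin\alpha+\tau\sin\alpha\ge\tfrac\tau7(\cos\alpha'+\sin\alpha)\ge\tau/8 .$$
The distance from $x_1$ to $x+\ker A$ is the length of the projection of $x_1-x$ onto a random $m$-dimensional subspace. For $m\le cd$, it is at most $\tau/16$ with probability $1-o(1)$. So some $z\in x+\ker A$ has $f(z)\le f(x)-\tau/16<f(x)-r$. Every point within distance $r$ of $x$ has value at least $f(x)-r$, which proves (ii).

(iii) Each orbit is the vertex set of a box. Along each edge, $\mathcal R$ does not increase from one of the two endpoints to the other. So the average vertex has at least $d/2$ neighbors of no larger value, and at least a third of the vertices have $n\ge d/4$ such neighbors.

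Fix such a vertex $x$, and let $u_1,\dots,u_n$ be the corresponding edge vectors. They are orthogonal, so the $Au_i$ are independent centered isotropic Gaussians. By Wendel's theorem [21], their convex hull misses the origin with probability $2^{1-n}\sum_{i<m}\binom{n-1}i$. This is $o(1)$ for $m\le d/16$. Otherwise some convex combination $u$ of the $u_i$ lies in $\ker A$. It satisfies $\mathcal R(x+u)\le\mathcal R(x)$ and $|u|\ge4^{-d}/\sqrt d>r$. ∎

*Proof of Proposition 1.* Let $\mathcal D_r$ be uniform on the set $G$ of unit vectors at angle $\rho$ from $e_1$. The constant decoder $e_1$ shows that it is $(1,1,\rho,0)$-recoverable. Writing $y=(y_1,y_\perp)$, we have $h(y)=(y_1\cos\rho+|y_\perp|\sin\rho)_+$ and $\mathbb Eh(Y_j)\le3$.

An invariant minimizer is constant on $G$. If this constant were positive, Lemma 3(ii) with $S=G$ and with $t$ replaced by that constant would give $1\le12\beta$, which is false. So the minimizer vanishes on $G$ and is at most $f_G$. Hence $f_G$ is a minimizer.

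Fix a subspace $E\subseteq e_1^\perp$ of dimension $m+1$. Define $\rho'\in[\rho,\pi/2)$ by $\sin\rho'=\frac12\sqrt{d/(m+1)}\,\sin\rho$, and set
$$G'=\{e_1\cos\rho'+v\sin\rho':\ v\in E,\ |v|=1\}.$$
Then $f_{G\cup G'}(y)=f_G(y)$ whenever $y_1\ge0$ and $|P_Ey|\le2\sqrt{(m+1)/d}\,|y_\perp|$. For $y=Y_j$ the direction of $y_\perp$ is uniform, so these conditions fail with probability at most $Ce^{-ck}$. The excess loss of $f_{G\cup G'}$ is therefore at most $C\sqrt d\,e^{-ck}\le\beta^2t/L$.

Choose a unit vector $v\in E\cap\ker A$ and put $\hat x=e_1+v\tan\rho'$. Then $f_{G\cup G'}(\hat x)=0$. For each $x\in G$, with probability at least $1-e^{-cm}$, we have $|A\hat x-Ax|=|A(e_1-x)|\le2\rho$. So $\hat x$ solves (1), and its error is at least $\tan\rho'-\rho\ge c\rho\sqrt{d/m}$. ∎
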